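\documentclass[review]{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\dir}{\operatorname{dir}}

\begin{document}

\begin{frontmatter}

\title{On listing maximal tricliques and polyadic concepts in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closure operator lists the $N$ concepts of a dyadic context in time linear in $N$. For triadic and $n$-adic contexts the concept forming operators are not monotone, and the best output-sensitive bounds known to us are quadratic in $N$. We show that all triconcepts, i.e.\ the maximal tricliques of a tripartite hypergraph, can be listed in time $N^{4/3}s^{O(1)}$, where $s$ is the size of the cross table. For $n$-concepts the time is $N^{2-2/n}s^{O(1)}$, and the exponent of $s$ does not depend on $n$. The algorithm is deterministic and incremental. We then prove that the limiting exponent $2$ is optimal under the Strong Exponential Time Hypothesis: for all $\varepsilon>0$ and $c$, time $O(N^{2-\varepsilon}s^c)$ is impossible for every sufficiently large arity. Under that hypothesis, no closure operator can give polynomial delay with one exponent for all arities.
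\end{abstract}

\end{frontmatter}

\section{Introduction}

The basic computational task of Formal Concept Analysis \citep{Ganter:1999} is to list the concepts of a context. Their number $N$ may be exponential in the size $s$ of the cross table, so the main measure of an algorithm is its dependence on $N$. For binary relations this dependence is linear, because concepts correspond to the fixpoints of an efficiently computable closure operator.

The same task for triadic \citep{Lehmann:1995} and $n$-adic contexts \citep{Voutsadakis:2002} is solved in practice by \textsc{Trias} \citep{Jaschke:2006} and \textsc{Data-Peeler} \citep{Cerf:2009}. \citet{Ignatov:2016} asked whether closure-based listing carries over to this setting. He showed that the natural operator fails to be monotone, and he traced the failure to \emph{switching generators}, the intersections of distinct concepts. This leaves open the question for which a closure operator was wanted: how fast can $n$-concepts be listed? The classical consensus method combines all pairs of known concepts and takes time $N^2s^{O(1)}$. We know of no smaller exponent of $N$ for any $n\ge3$.

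We prove two results.

\begin{enumerate}
\item The concepts of an $n$-context can be listed in time $N^{2-2/n}s^{O(1)}$, with an absolute constant in the exponent of $s$ (Theorem~\ref{thm:upper}). The exponent of $N$ is $1$ for dyadic contexts, $4/3$ for triadic ones, and below $2$ for every arity.
\item If the Strong Exponential Time Hypothesis (SETH) holds, then for all $\varepsilon>0$ and $c$ and every sufficiently large $n$, the concepts of $n$-contexts cannot be listed in time $O(N^{2-\varepsilon}s^c)$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Thus, under SETH and for any sufficiently large fixed polynomial in $s$, the best exponent of $N$ is less than $2$ for each arity and tends to $2$ as the arity grows. General hypergraphs behave differently. The $n$-concepts are the complements of the minimal transversals of an $n$-partite $n$-uniform hypergraph. If partiteness is dropped, SETH forces the exponent to be at least $\lfloor n/2\rfloor$ \citep{Mary:2026}.

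Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:switch} recalls the quadratic method and shows that it examines far more pairs than it needs. Section~\ref{sec:main} contains the two theorems and their consequences for closure operators and switching generators. Earlier work is discussed in Section~\ref{sec:relw}, and open questions in Section~\ref{sec:concl}.

\section{Polyadic contexts and their closed patterns}\label{sec:prelim}

\subsection{Boxes, concepts and concept forming operators}

An \emph{$n$-context}, $n\ge2$, is a tuple $\K=(K_1,\dots,K_n,Y)$, where the \emph{dimensions} $K_i$ are finite, non-empty and regarded as disjoint, and $Y\subseteq K_1\times\dots\times K_n$. It is given by its cross table, and its \emph{size} is
\[
s=n+\prod_{i=1}^n|K_i| .
\]
Note that $\sum_i|K_i|\le s$.

\begin{definition}
A \emph{box} of $\K$ (a triset, if $n=3$) is a tuple $X=(X_1,\dots,X_n)$ with $X_i\subseteq K_i$ and $X_1\times\dots\times X_n\subseteq Y$. Inclusion and intersection of boxes are taken component-wise. A \emph{concept} is a maximal box. A tuple of sets is \emph{proper} if none of its components is empty. We write $\T(\K)$ for the set of proper concepts and $N$ for the number of all concepts.
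\end{definition}

If a concept has an empty component, then its other components are whole dimensions. Hence there are at most $n$ improper concepts, and they can be found in time $s^{O(1)}$.

For a tuple of sets $X$, let $X^{(i)}$ be the set of those $x\in K_i$ for which
\[
X_1\times\dots\times X_{i-1}\times\{x\}\times X_{i+1}\times\dots\times X_n\subseteq Y .
\]
This set does not depend on $X_i$, and it can only shrink when the other components grow. A tuple $X$ is a concept iff $X_i=X^{(i)}$ for all $i$. In particular, any $n-1$ components of a concept determine the remaining one. Starting from a box $X$ and replacing $X_i$ by $X^{(i)}$ for $i=1,\dots,n$ in turn gives a concept $\sigma(X)\supseteq X$. For $n=3$ this is the operator $\sigma_{123}$ of \citet{Ignatov:2016}.

A \emph{subcontext} $\Sc$ is the restriction of $\K$ to non-empty sets $S_i\subseteq K_i$. We write $\Sc-x$ and $X-x$ for the result of deleting an element $x$.

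\begin{proposition}\label{prop:sub}
For every subcontext $\Sc$, the operator $\sigma$ of $\K$ maps $\T(\Sc)$ injectively into $\T(\K)$.
\end{proposition}

\begin{proof}
For $X\in\T(\Sc)$, the restriction of $\sigma(X)$ to $\Sc$ is a box of $\Sc$ that contains $X$. It therefore equals $X$.
\end{proof}

\subsection{The listing problem and the complexity assumption}

\begin{problem}[list-$n$-concepts]\label{prb:list}
Given an $n$-context, output each of its concepts once and halt.
\end{problem}

SETH \citep{Impagliazzo:2001a} states that for every $\delta>0$ there is $k$ such that satisfiability of $k$-CNFs with $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$. We use the Sparsification Lemma in the following form.

\begin{proposition}[\citealp{Impagliazzo:2001b}; \citealp{Impagliazzo:2001a}]\label{prop:sparse}
For all $k$ and $\eta>0$ there is a constant $\Delta$ with the following property. In time $2^{\eta v}v^{O(1)}$, any $k$-CNF with $v$ variables can be written as a disjunction of at most $2^{\eta v}$ $k$-CNFs on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.
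\end{proposition}

\section{Switching generators and the quadratic method}\label{sec:switch}

\subsection{Merging all pairs}

\begin{definition}
The \emph{$i$-merge} $A\oplus_iA'$ of two boxes has $i$-th component $A_i\cup A_i'$ and $j$-th component $A_j\cap A_j'$ for $j\ne i$.
\end{definition}

Every tuple of $A\oplus_iA'$ belongs to $A$ or to $A'$, so the merge is a box. It is the consensus operation of \citet{Quine:1955}, and the classical argument gives a quadratic algorithm.

Start with the concepts $\sigma(\{y_1\},\dots,\{y_n\})$ for $y\in Y$. Add $\sigma(A\oplus_iA')$ for all listed $A,A'$ and all $i$, until nothing new appears. A proper box with more than one tuple is the merge of two smaller proper boxes. By induction, every proper box is contained in a listed concept, so the list is $\T(\K)$. The time is $N^2s^{O(1)}$.

\subsection{The pairs that are needed}

\begin{definition}[after \citealp{Ignatov:2016}]
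A \emph{switching generator} is an intersection of two distinct concepts that is non-empty, in the sense that it is proper.
\end{definition}

\begin{lemma}\label{lem:switch}
Let $X$ be a proper concept of a context $\Sc$, and let $\ell,r$ be distinct elements of $X_i$. Then there are $A\in\T(\Sc-\ell)$ and $A'\in\T(\Sc-r)$ such that
\[
A_i=X_i\setminus\{\ell\},\qquad A'_i=X_i\setminus\{r\},\qquad X=A\oplus_iA'.
\]
\end{lemma}

\begin{proof}
Extend the proper box $X-\ell$ to a concept $A$ of $\Sc-\ell$. With derivations taken in $\Sc$, we have $A_i\subseteq A^{(i)}\subseteq X^{(i)}=X_i$. Hence $A_i=X_i\setminus\{\ell\}$. Obtain $A'$ from $X-r$ in the same way. Since $\ell\ne r$, the box $A\oplus_iA'$ of $\Sc$ contains $X$, and so it equals $X$.
\end{proof}

Suppose that $A\neq X-\ell$, $A'\ne X-r$ and $|X_i|\ge3$. Then $A$ and $A'$ are concepts of $\Sc$ itself, and $X-\ell-r$ is their switching generator. So a switching generator, although it obstructs monotonicity, can be used to recover a concept. What matters for the running time is that $A_i$ and $A_i'$ agree outside $\{\ell,r\}$, so the pair can be found by looking up one component.

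\begin{example}
Let $Y=(\{u_1,u_2\}\times\{t_1,t_2\}\times\{r_1\})\cup(\{u_1,u_2\}\times\{t_2,t_3\}\times\{r_2\})$. Deleting $r_1$ leaves the single proper concept $(\{u_1,u_2\},\{t_2,t_3\},\{r_2\})$. Deleting $r_2$ leaves $(\{u_1,u_2\},\{t_1,t_2\},\{r_1\})$. Their $3$-merge is the triconcept $(\{u_1,u_2\},\{t_2\},\{r_1,r_2\})$.
\end{example}

\section{Complexity of listing $n$-concepts}\label{sec:main}

\subsection{A subquadratic algorithm for every arity}

We group the concepts of smaller contexts by one component. Inside a small group we can afford to merge all pairs. A large group is too expensive for this, but there are few large groups. A concept that meets a large group in every dimension can therefore be found by guessing $n-1$ of its components.

Order each $K_i$ linearly. An \emph{interval subcontext} is a subcontext in which every $S_i$ is an interval. There are at most $\prod_i|K_i|^2\le s^2$ of them. For such an $\Sc$, put $I=\{i:|S_i|\ge2\}$. For $i\in I$, let $\ell_i$ and $r_i$ be the two endpoints of $S_i$. The \emph{children} of $\Sc$ are the interval subcontexts $\Sc-\ell_i$ and $\Sc-r_i$ for $i\in I$.

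\begin{proposition}\label{prop:step}
Let $\Sc$ be an interval subcontext and $M\ge1$ an integer. Suppose that the proper concepts of every child of $\Sc$ are given, and that each child has at most $M$ of them. Then $\T(\Sc)$ can be computed in time $M^{2-2/n}s^{O(1)}$.
\end{proposition}

\begin{proof}
If $I=\emptyset$, then $\Sc$ is a single cell and the claim is trivial. Otherwise put $\theta=\lceil M^{1-2/n}\rceil$. For each $i\in I$, partition $\T(\Sc-\ell_i)$ into the groups
\[
\mathcal A_i(Z)=\{A\in\T(\Sc-\ell_i): A_i\cup\{\ell_i\}=Z\},\qquad Z\subseteq S_i .
\]
Store the non-empty groups in a trie, so that a look-up costs $s^{O(1)}$. Call $Z$ \emph{$i$-heavy} if $|\mathcal A_i(Z)|>\theta$. For each $i$ there are at most $M/\theta\le M^{2/n}$ heavy sets.

Fix some $i_0\in I$ and generate three kinds of candidates.
\begin{enumerate}
\item[(C1)] Take all proper concepts of all children.
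\item[(C2)] For each $i\in I$ and each $A'\in\T(\Sc-r_i)$, put $Z=A_i'\cup\{r_i\}$. If $Z$ is not $i$-heavy, take $A\oplus_iA'$ for all $A\in\mathcal A_i(Z)$.
\item[(C3)] For each choice of $i$-heavy sets $X_i$, $i\in I\setminus\{i_0\}$, put $X_i=S_i$ for $i\notin I$, and put $X_{i_0}=X^{(i_0)}$, computed in $\Sc$. Take the tuple $X$.
\end{enumerate}
Keep the candidates that are proper concepts of $\Sc$, and remove repetitions with a trie. The number of candidates is at most
\[
2nM+nM\theta+(M^{2/n})^{n-1}\le(4n+1)M^{2-2/n},
\]
and each of them costs $s^{O(1)}$.

It remains to show that every $X\in\T(\Sc)$ is a candidate. If $X$ omits some $\ell_i$ or $r_i$ with $i\in I$, then it is a concept of the corresponding child and appears in (C1). So assume that it contains all these endpoints.

Suppose that $X_i$ is not $i$-heavy for some $i\in I$. Apply Lemma~\ref{lem:switch} to $\ell_i$ and $r_i$. The resulting concepts satisfy $A_i'\cup\{r_i\}=X_i$ and $A\in\mathcal A_i(X_i)$, so $X$ appears in (C2).

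Otherwise $X_i$ is $i$-heavy for all $i\in I$. As $X$ is proper, $X_i=S_i$ for $i\notin I$. As $X$ is a concept, $X_{i_0}=X^{(i_0)}$. So $X$ appears in (C3).
\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that solves Problem~\ref{prb:list} for all $n\ge2$ in time $N^{2-2/n}s^{O(1)}$, where the exponent of $s$ is an absolute constant. For every $m\le N$, it outputs its first $m$ concepts within time $m^{2-2/n}s^{O(1)}$. In particular, all triconcepts are listed in time $N^{4/3}s^{O(1)}$.
\end{theorem}

\begin{proof}
Output the improper concepts, and then run the following round for $M=1,2,4,\dots$. A trie of the concepts output so far prevents repetitions.

Process the interval subcontexts in increasing order of $\sum_i|S_i|$, and compute each $\T(\Sc)$ by Proposition~\ref{prop:step}. If some $\T(\Sc)$ has more than $M$ members, apply $\sigma$ to $M+1$ of them, output those results that are new, and end the round. If this never happens, output the remaining members of $\T(\K)$ and halt.

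A round ends at the first list longer than $M$, so the hypothesis of Proposition~\ref{prop:step} holds whenever it is used. There are at most $s^2$ interval subcontexts, so the round takes time $M^{2-2/n}s^{O(1)}$.

By Proposition~\ref{prop:sub}, at least $M+1$ distinct concepts have been output after a round that does not halt. Hence $m$ concepts have been output by the end of the first round with $M\ge m$. Likewise, the algorithm halts no later than in the first round with $M\ge N$. Summing the geometric series of the round costs gives both bounds.
\end{proof}

\begin{corollary}
For fixed $n$, the $N$ minimal transversals of an $n$-partite $n$-uniform hypergraph with given parts can be listed in time $N^{2-2/n}$ times a polynomial in the number of vertices.
\end{corollary}

\begin{proof}
Take the parts as dimensions, and let $Y$ consist of the tuples that are not edges. The boxes are then the independent sets, so the concepts are the complements of the minimal transversals.
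\end{proof}

\subsection{The limiting exponent is optimal under SETH}

We encode a formula with $v$ variables by a small context. Its satisfying assignments give concepts of a recognisable kind, and it has only about $2^{v/2}$ other concepts.

\begin{proposition}\label{prop:red}
For all integers $k,\Delta\ge1$ and every $\eta>0$ there is an arity $n$ with the following property. Let $\varphi$ be a $k$-CNF with $v$ variables, each of which occurs in at most $\Delta$ clauses. In time $2^{\eta v}v^{O(1)}$ one can either find that $\varphi$ is unsatisfiable, or construct an $n$-context of size $O(2^{\eta v})$ with a partition of each dimension into \emph{slots}, such that:
\begin{enumerate}
\item[(i)] $\varphi$ is satisfiable iff some concept is \emph{complete}, i.e.\ meets every slot;
\item[(ii)] there are $O(2^{(1/2+\eta)v})$ concepts that are not complete.
\end{enumerate}
The implied constants depend only on $k$, $\Delta$ and $\eta$.
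\end{proposition}

The variables will be cut into blocks, and an assignment of a block will be a point of a finite plane. If a box misses a $j$-th slot, its points may grow into lines of the $j$-th direction, and a line carries half as much information as a point. This use of lines is a form of the polynomial labelling of \citet{Kobayashi:2026}; see Section~\ref{sec:relw}.

The difficulty is that a context imposes no constraint between two elements of the same dimension. If several slots are missed, a point may grow into several lines at once, and their union still determines the point. We cannot forbid this, but rule (R3) below confines it to a small fraction of the blocks.

The construction uses constants $t$, $g$, $n$ and $w$, where $n$ is even and $q=2^w\ge t$. They depend only on $k,\Delta,\eta$ and are chosen at the end. Terms $O(1)$ may depend on all of them.

\subsubsection{Construction of the context}

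We may assume that no clause is empty and that every variable occurs. Then $\varphi$ has at most $\Delta v$ clauses.

\emph{Groups of clauses.} Split the clauses as evenly as possible into $nt/2$ groups, indexed by pairs $(u,j)$ with $1\le u\le n/2$ and $j\in[t]=\{1,\dots,t\}$. Let both $\Phi_{2u-1,j}$ and $\Phi_{2u,j}$ be the group $(u,j)$, and let $V_{ij}$ be the set of variables of $\Phi_{ij}$.

\emph{Blocks.} The \emph{signature} of a variable is the set of pairs $(i,j)$ such that it belongs to $V_{ij}$. There are $O(1)$ signatures. To each signature that occurs, add fewer than $2w$ dummy variables so that its number of variables is divisible by $2w$, and put them into the corresponding sets $V_{ij}$. Cut the variables of each signature into \emph{blocks} of size $2w$. Then every $V_{ij}$ is a union of blocks, and
\begin{equation}\label{eq:sizes}
|V_{ij}|\le\frac{2k\Delta v}{nt}+O(1),\qquad b\le\frac{v}{2w}+O(1),
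\end{equation}
where $b$ is the number of blocks. The set of \emph{holders} of a block $B$ is
\[
H(B)=\{i: B\subseteq V_{ij}\text{ for some }j\}.
\]
Every group is used in two dimensions, so $2\le|H(B)|\le2\Delta$.

\emph{Clusters.} A \emph{cluster} is a sequence of $g$ blocks with pairwise disjoint sets of holders. By \eqref{eq:sizes}, each $i$ is a holder of at most $h$ blocks, where $h=\frac{2k\Delta}{n}\cdot\frac{v}{2w}+O(1)$. So a block shares a holder with at most $2\Delta h$ blocks, itself included. As long as more than $2\Delta gh$ blocks are unused, we can therefore form a new cluster from them greedily. The blocks left at the end are called \emph{loose}. Their number is at most
\begin{equation}\label{eq:loose}
\frac{4k\Delta^2g}{n}\cdot\frac{v}{2w}+O(1).
\end{equation}

\emph{Dimensions.} Put
\[
K_i=\{(j,a): j\in[t],\ a\colon V_{ij}\to\{0,1\}\text{ satisfies }\Phi_{ij}\}.
\]
The elements of $K_i$ with first entry $j$ form its $j$-th slot. If a slot is empty, report that $\varphi$ is unsatisfiable. Identify the assignments of each block with the points of the plane $\Fq^2$. An element $e=(j,a)$ of $K_i$ \emph{sees} the block $B$ if $B\subseteq V_{ij}$. In that case $e[B]\in\Fq^2$ denotes the restriction of $a$ to $B$.

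\emph{The relation.} Fix distinct $\lambda_1,\dots,\lambda_t\in\Fq$, and call a line of slope $\lambda_j$ a \emph{$j$-line}. For distinct points $p,p'$, put $\dir(p,p')=j$ if they lie on a common $j$-line, and $\dir(p,p')=\infty$ if there is no such $j\in[t]$.

A tuple $y\in K_1\times\dots\times K_n$ has a \emph{clash at $B$ of direction $d$} if two of its entries see $B$ and give distinct points $p,p'$ with $\dir(p,p')=d$. We put $y$ into $Y$ unless one of the following holds.
\begin{enumerate}
\item[(R1)] The tuple has a clash of direction $\infty$.
\item[(R2)] For some $B$ and $j\in[t]$, it has a clash at $B$ of direction $j$, and every entry $y_i$ with $i\notin H(B)$ lies in the $j$-th slot.
\item[(R3)] It has clashes at $B$ and $B'$ of directions $j$ and $j'$ in $[t]$, where $B$ precedes $B'$ in a cluster and $j>j'$.
\end{enumerate}
By \eqref{eq:sizes}, the context has size
\begin{equation}\label{eq:s}
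s=O(2^{2k\Delta v/t}),
\end{equation}
and it is built in time $2^{2k\Delta v/t}v^{O(1)}$.

\subsubsection{Boxes of the context}

For a proper tuple of sets $X$, a block $B$ and $i\in H(B)$, define
\begin{align*}
P_i(B)&=\{e[B]: e\in X_i\text{ sees }B\},\\
D(B)&=\{\dir(p,p'): p\in P_i(B),\ p'\in P_{i'}(B),\ i\neq i',\ p\ne p'\},\\
G(B)&=\{j\in[t]: X_i\text{ misses its $j$-th slot for some }i\notin H(B)\}.
\end{align*}

\begin{lemma}\label{lem:box}
A proper tuple of sets $X$ is a box iff both of the following hold:
\begin{enumerate}
\item[(a)] $D(B)\subseteq G(B)$ for every block $B$;
\item[(b)] if $B$ precedes $B'$ in a cluster, then $j\le j'$ for all $j\in D(B)$ and $j'\in D(B')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $X$ is proper, elements chosen from distinct components can always be completed to a tuple of $X$. Hence some tuple of $X$ satisfies (R1) iff $\infty\in D(B)$ for some $B$.

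A clash at $B$ uses only dimensions in $H(B)$. So some tuple satisfies (R2) iff some $j\in[t]$ lies in $D(B)\setminus G(B)$ for some $B$.

Two blocks of a cluster have disjoint sets of holders, so clashes at them can be chosen independently. Given (a), some tuple therefore satisfies (R3) iff (b) fails.
\end{proof}

\begin{lemma}\label{lem:sat}
The formula $\varphi$ is satisfiable iff some concept is complete.
\end{lemma}

\begin{proof}
Extend a satisfying assignment arbitrarily to the dummy variables. Its restrictions to the sets $V_{ij}$ give one element in every slot. These elements have no clashes, so they form a box, and any concept that contains this box is complete.

Conversely, let $X$ be a complete concept. For every block $B$ we have $G(B)=\emptyset$, and hence $D(B)=\emptyset$. The sets $P_i(B)$, $i\in H(B)$, are non-empty, and there are at least two of them. So they all consist of one and the same point. These points define an assignment that agrees with every element of $X$. Since $X$ meets every slot, this assignment satisfies every $\Phi_{ij}$.
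\end{proof}

\subsubsection{Counting the remaining concepts}

\begin{lemma}\label{lem:count}
Put $\tau=(t+1)^2$. The binary logarithm of the number of concepts that are not complete is at most
\[
\frac v2\left(1+\frac{1+\log_2(t+2\Delta)}{w}+7\Delta\tau\Bigl(\frac{2t}{g}+\frac{4k\Delta^2g}{n}\Bigr)\right)+O(1).
\]
\end{lemma}

\begin{proof}
The at most $n$ improper concepts may be ignored. Let $X$ be a proper concept that is not complete. We construct a box $X^*\supseteq X$ that has a short description. Maximality then gives $X=X^*$.

Let $T_i\subseteq[t]$ be the set of slots met by $X_i$, and let $G=\bigcup_i([t]\setminus T_i)$. Then $G\ne\emptyset$, and $D(B)\subseteq G(B)\subseteq G$ for all $B$. For each $j\in G$ fix one \emph{witness}, an index $i$ with $j\notin T_i$.

\emph{Step 1: exceptional blocks.} Call a block $B$ \emph{exceptional} if it is loose, or $H(B)$ contains a witness, or $|D(B)|\ge2$. Call the other blocks \emph{regular}. A regular block satisfies $G(B)=G$.

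The sets of holders within a cluster are disjoint, so at most $t$ of its blocks have a witness as a holder. By Lemma~\ref{lem:box}(b), the intervals $[\min D(B),\max D(B)]$ of its blocks with $|D(B)|\ge2$ have disjoint interiors. They lie in $[1,t]$ and have length at least $1$, so there are at most $t-1$ of them. There are at most $b/g$ clusters. By \eqref{eq:sizes} and \eqref{eq:loose}, the number of exceptional blocks is at most
\begin{equation}\label{eq:exc}
b'=\Bigl(\frac{2t}{g}+\frac{4k\Delta^2g}{n}\Bigr)\frac{v}{2w}+O(1).
\end{equation}

\emph{Step 2: a direction for each regular block.} Let $B$ be regular. Let $U$ be the union of the sets $D(\cdot)$ over its cluster, and let $U_B$ be their union over $B$ and the blocks that precede it. Put
\[
j_B=\begin{cases}
\max U_B&\text{if }U_B\ne\emptyset,\\
\min U&\text{if }U_B=\emptyset\ne U,\\
\min G&\text{if }U=\emptyset .
\end{cases}
\]
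Then $j_B\in G=G(B)$, and the values $j_B$ do not decrease along a cluster. By Lemma~\ref{lem:box}(b), we have $D(B)\subseteq\{j_B\}$. Moreover, $j_B$ is at least every member of $D(B')$ if $B'$ precedes $B$, and at most every member of $D(B')$ if $B'$ follows $B$.

Put $\widehat D(B)=\{j_B\}$ for regular blocks and $\widehat D(B)=D(B)$ for exceptional ones. We have shown that conditions (a) and (b) of Lemma~\ref{lem:box} hold with $\widehat D$ in place of $D$.

\emph{Step 3: enlarging the point sets.} For every block $B$ we choose sets $Q_i(B)\supseteq P_i(B)$, $i\in H(B)$, such that
\begin{equation}\label{eq:Q}
\dir(p,p')\in\widehat D(B)\quad\text{whenever }p\in Q_i(B),\ p'\in Q_{i'}(B),\ i\ne i',\ p\ne p'.
\end{equation}

Let $B$ be regular. Suppose first that there are points $p\in P_i(B)$ and $p'\in P_{i'}(B)$ with $i\ne i'$. All points of the holders other than $i$, including $p'$, lie on the $j_B$-line through $p$. All points of $P_i(B)$ lie on the $j_B$-line through $p'$, which is the same line. Take this line as $Q_i(B)$ for every holder.

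Otherwise there is a holder $i$ such that $P_{i'}(B)=\emptyset$ for all holders $i'\ne i$. Put $Q_i(B)=\Fq^2$, and $Q_{i'}(B)=\emptyset$ for $i'\neq i$. Altogether there are at most $tq+2\Delta\le(t+2\Delta)q$ possible families for a regular block.

Let $B$ be exceptional. The family $(P_i(B))$ satisfies \eqref{eq:Q}. Enlarge it to a component-wise maximal family $(Q_i(B))$ that satisfies \eqref{eq:Q}. Define the \emph{star} of a point $p$ as the union of $\{p\}$ and the $j$-lines through $p$ with $j\in D(B)$. By maximality, $Q_i(B)$ is the intersection of the stars of all points in the other sets $Q_{i'}(B)$. An intersection of no stars is the whole plane.

Every intersection of stars is an intersection of at most $\tau$ of them. If $D(B)=\emptyset$, the stars are singletons and two suffice. Otherwise each star is the zero set of a polynomial of degree at most $t$ in two variables. These polynomials span a space of dimension at most $\tau$, and a basis chosen among them has the same common zeros.

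There are at most $2^t$ choices of $D(B)$. So the number of possible families for an exceptional block is at most
\[
2^t(1+q^{2\tau})^{2\Delta}\le q^{7\Delta\tau}.
\]

\emph{Step 4: the description determines $X$.} Let $X_i^*$ consist of those $e\in K_i$ whose slot belongs to $T_i$ and which satisfy $e[B]\in Q_i(B)$ for every block $B$ that they see. Then $X\subseteq X^*$. The two tuples meet the same slots, so they have the same sets $G(B)$. By \eqref{eq:Q}, the sets $D(B)$ computed for $X^*$ are contained in the sets $\widehat D(B)$. Step~2 and Lemma~\ref{lem:box} show that $X^*$ is a box. Hence $X=X^*$.

Thus $X$ is determined by the sets $T_i$, the set of exceptional blocks, and the families $(Q_i(B))$. The number of such descriptions is at most
\[
2^{nt}\cdot2^b\cdot\bigl((t+2\Delta)q\bigr)^b\cdot q^{7\Delta\tau b'}.
\]
Taking logarithms and using $q=2^w$, \eqref{eq:sizes} and \eqref{eq:exc} gives the claim.
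\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Choose $t$, then $g$, then an even $n$, and then $w$ with $2^w\ge t$, so that
\[
\frac{2k\Delta}{t}\le\eta,\qquad
\frac{14\Delta\tau t}{g}\le\frac\eta2,\qquad
\frac{28k\Delta^3\tau g}{n}\le\frac\eta2,\qquad
\frac{1+\log_2(t+2\Delta)}{w}\le\eta .
\]
The bounds on the size and on the construction time follow from \eqref{eq:s}. Lemma~\ref{lem:sat} gives (i). The bound in Lemma~\ref{lem:count} is at most $\frac v2(1+2\eta)+O(1)$, which gives (ii).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1$ and $c\ge1$. Suppose that for infinitely many $n$, Problem~\ref{prb:list} for $n$-contexts can be solved in time $O(N^\gamma s^c)$, where the algorithm and the implied constant may depend on $n$. Then, for all $k$ and $\delta>0$, satisfiability of $k$-CNFs with $v$ variables can be decided in time $O(2^{(\gamma/2+\delta)v})$.

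Consequently, if SETH holds, then for all $\varepsilon>0$ and $c$ there is $n_0$ such that for no $n\ge n_0$ can the concepts of $n$-contexts be listed in time $O(N^{2-\varepsilon}s^c)$.
\end{theorem}

\begin{proof}
Adding a one-element dimension preserves the proper concepts and increases $s$ by one. So the assumed algorithm exists for every $n$.

Fix $k$ and $\eta>0$. Take $\Delta$ from Proposition~\ref{prop:sparse} and $n$ from Proposition~\ref{prop:red}. Sparsify the given formula, and apply Proposition~\ref{prop:red} to each of the resulting formulas $\varphi$. Let $N_0=O(2^{(1/2+\eta)v})$ be the bound in (ii).

Run the listing algorithm on the context of $\varphi$ for the $O(N_0^\gamma s^c)$ steps that suffice when $N\le N_0$. If it halts, decide $\varphi$ by looking for a complete concept in the output. If it does not halt, then $N>N_0$. In that case a complete concept exists, and $\varphi$ is satisfiable.

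The total time is
\[
2^{\eta v}\cdot2^{\gamma(1/2+\eta)v}\cdot2^{c\eta v}\cdot v^{O(1)} .
\]
This is $O(2^{(\gamma/2+\delta)v})$ when $(1+\gamma+c)\eta<\delta$. For the last assertion we may assume $\varepsilon\le1\le c$, and we take $\gamma=2-\varepsilon$ and $\delta=\varepsilon/4$.
\end{proof}

The first assertion does not assume SETH. For instance, listing $n$-concepts with delay $O(s^c)$ for all $n$ would solve $k$-SAT in time $O(2^{(1/2+\delta)v})$ for every $k$ and every $\delta>0$.

\subsection{Consequences for closure operators and switching generators}

A set system $(E,\F)$ with $\emptyset\in\F$ is \emph{strongly accessible} if for all $F\subsetneq F'$ in $\F$ there is $e\in F'\setminus F$ with $F\cup\{e\}\in\F$. \citet{Boley:2010} list the fixpoints of any closure operator on such a system. Their time per fixpoint is polynomial in $|E|$ and in the costs of testing membership and of computing a closure.

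One might hope to use this result for $n$-concepts by changing the ground set, or by tolerating fixpoints that are not concepts. For large arities neither helps.

\begin{corollary}\label{cor:closure}
Assume SETH, and let $\varepsilon>0$ and $c$ be given. For every sufficiently large $n$, it is impossible to associate with each $n$-context a strongly accessible set system $(E,\F)$, a closure operator on $\F$ and a decoding map on $\F$ such that:
\begin{enumerate}
\item $|E|=O(s^c)$, and $E$, membership in $\F$, closure and decoding are all computable from the context in time $O(s^c)$;
\item every concept is the decoding of a fixpoint;
\item there are $O(N^{2-\varepsilon}s^c)$ fixpoints.
\end{enumerate}
\end{corollary}

\begin{proof}
List the fixpoints, decode them, and output the distinct concepts among the results. This takes time $O(N^{2-\varepsilon}s^{c'})$, where $c'$ depends only on $c$. Now apply Theorem~\ref{thm:lower}.
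\end{proof}

\citet{Ignatov:2016} also asked for a polynomial-time test of whether a context has no switching generators, or only polynomially many. Incremental listing answers both parts. The exponent of Theorem~\ref{thm:upper} is not important here.

\begin{corollary}
Given an $n$-context and an integer $m\ge0$, one can decide in time polynomial in $s+m$ whether it has at most $m$ switching generators.
\end{corollary}

\begin{proof}
Let $W$ be the number of switching generators. At most $|Y|$ proper concepts share no tuple with another concept. For every other proper concept $C$, choose a concept $C'\ne C$ for which $C\cap C'$ is proper and inclusion-maximal, and an element $x$ of $C$ outside $C'$. Then $C$ is the only concept that contains both $C\cap C'$ and $x$. Hence
\[
N\le n+|Y|+sW\le s(W+1).
\]
Run the algorithm of Theorem~\ref{thm:upper} until it halts or has output more than $s(m+1)$ concepts. In the second case $W>m$. In the first case, compute all pairwise intersections.
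\end{proof}

\section{Related work}\label{sec:relw}

\textsc{Trias} \citep{Jaschke:2006} nests two dyadic enumerations, and \textsc{Data-Peeler} \citep{Cerf:2009} is a depth-first search with pruning. We know of no output-polynomial bound for either. Such bounds do follow from the dualization of hypergraphs of bounded rank \citep{Eiter:1995}, with an exponent of $N$ that grows with the rank; \citet{Schirneck:2026} gives a recent account.

The quadratic method of Section~\ref{sec:switch} is not new in substance. It is the consensus method \citep{Quine:1955}, which \citet{Alexe:2004} applied to maximal bicliques. \citet{Makhalova:2017} compute $n$-concepts incrementally from the concepts of smaller contexts. Building maximal sets from those of a structure with one element fewer goes back at least to \citet{Tsukiyama:1977}. The split into heavy and light cases follows the pattern of the triangle algorithm of \citet{Alon:1997}. Our contribution to the upper bound is to combine Lemma~\ref{lem:switch} with this split in all dimensions at once.

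\citet{Kobayashi:2026} proved that hypergraph dualization has no output-polynomial algorithm under the Exponential Time Hypothesis. \citet{Mary:2026} adapted their reduction to show that, under SETH, rank $2r$ excludes every exponent below $r$, for $r\ge2$. In that reduction, as Mary presents it, the assignments of a block are labelled by polynomials of low degree, and an auxiliary solution records one value of each polynomial. Our $j$-lines are the level sets of this labelling in degree one, and we do not claim that device.

Those lower bounds do not transfer to contexts, since Theorem~\ref{thm:upper} beats them in the partite case. The new ingredients of Proposition~\ref{prop:red} are the distribution of the formula over many dimensions, the clusters, and rule (R3).

\section{Conclusion}\label{sec:concl}

Concepts of every arity can be listed in time subquadratic in their number, with exponent $2-2/n$ and without a closure operator. Under SETH, no exponent below $2$ serves all arities as long as the polynomial in the size of the table is fixed.

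We have not determined the best exponent for any single arity $n\ge3$. In Theorem~\ref{thm:lower} the arity depends on $\varepsilon$ and $c$, so the theorem says nothing about triconcepts. It also leaves room for better exponents of $N$ if the exponent of $s$ may grow with $n$. The main remaining question is whether $4/3$ can be lowered, possibly to $1+\varepsilon$. Our algorithm stores lists of concepts, and it is also open whether its running time can be reached in polynomial space.

\end{document}
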